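\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QP}{\mathrm{QP}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lex}{lex}
\DeclareMathOperator{\dist}{dist}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A complexity dichotomy for fixed-rank quadratic optimization over products of nonconvex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem $\max_{x\in D^n} x\T Qx+q\T x$, where $D\subseteq\R^k$ is a fixed compact semialgebraic set and $Q$ is a possibly indefinite matrix of fixed rank. The problem is known to be polynomial when $D$ is an interval and NP-hard when $D$ has two points. We determine its complexity for every closed manifold $D$ and for every $D$ in convex position. If no linear function has two strict local maximizers on $D$, an $\eps$-optimal point can be found in time polynomial in the input size and $\log(1/\eps)$. Otherwise the problem is NP-hard for some fixed rank. The polynomial side contains unit-modulus complex variables, spheres, rotation groups, unitary groups and Grassmannians. If a multiple of the identity matrix may be added to $Q$, we obtain a dichotomy for all compact semialgebraic sets $D$.
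\end{abstract}

\section{Introduction}

\paragraph{The problem.}
By a \emph{domain} we mean a nonempty compact set $D\subseteq\R^k$ described by a Boolean combination of polynomial inequalities with rational coefficients. For a fixed domain $D$ and a fixed integer $r$, let $\QP(D,r)$ be the problem
\begin{equation}\label{eq:basic}
\max\ f(x):=x\T Qx+q\T x\quad\text{s.t.}\quad x=(x_1,\dots,x_n)\in D^n .
\end{equation}
The input consists of a matrix $Q\in\Q^{nk\times nk}$ with $\rank(Q)\le r$, a vector $q\in\Q^{nk}$ and a rational accuracy $\eps\in(0,1)$. No definiteness is assumed. We call $x_1,\dots,x_n\in\R^k$ the \emph{blocks} of $x$ and denote the optimal value by $f^*$.

Some accuracy parameter is needed. Already for the unit circle and $Q=0$, the value $f^*$ is a sum of $n$ square roots and may have algebraic degree $2^n$. We say that $\QP(D,r)$ is \emph{polynomial} if a deterministic algorithm finds a rational number within $\eps$ of $f^*$, and a point $x\in D^n$ with algebraic coordinates and $f(x)\ge f^*-\eps$, in time polynomial in the bit-size of $(Q,q,\eps)$. The dependence on the accuracy is thus through $\log(1/\eps)$. We say that the problem is \emph{NP-hard} if finding such a number is NP-hard.

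Hlad\'{\i}k, \v{C}ern\'y and Rada \cite{HCR} proved that \eqref{eq:basic} is solvable in polynomial time, even exactly, for $D=[0,1]$. Their general boxes reduce to this case by an affine substitution. For $D=\{0,1\}$, rank one is enough to express \textsc{Subset Sum}. We ask which property of the domain is responsible for the difference.

\paragraph{Nonconvex domains and our contribution.}
The answer is neither convexity nor connectedness. Call two distinct points $a,a'\in D$ a \emph{rival pair} if both are strict local maximizers on $D$ of the same linear function. A \emph{closed manifold} is a compact $C^2$ submanifold of $\R^k$ without boundary whose components all have the same dimension. A set is \emph{in convex position} if each of its points is an extreme point of its convex hull; every subset of a sphere is an example.

\begin{theorem}\label{thm:main}
Let $D$ be a domain.
\begin{enumerate}
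\item[(a)] If $D$ has no rival pair, then $\QP(D,r)$ is polynomial for every $r$.
\item[(b)] If $D$ is a closed manifold with a rival pair, then $\QP(D,r)$ is NP-hard for some $r$.
\item[(c)] If $D$ is in convex position and has a rival pair, then $\QP(D,1)$ is NP-hard.
\end{enumerate}
\end{theorem}

For closed manifolds and for sets in convex position, the complexity of an indefinite problem in $n$ blocks is therefore decided by the behaviour of \emph{linear} functions on \emph{one} block. The circle is polynomial, whereas a half-circle and a pair of concentric circles are NP-hard. The groups $SO(3)$ and $U(3)$ are polynomial, whereas $O(3)$ and $SU(3)$ are NP-hard. Section~\ref{sec:examples} verifies these and other examples.

For a slightly richer objective, no assumption on $D$ is needed. Let $\QP^+(D,r)$ be problem \eqref{eq:basic} with $\sum_i\lambda_i\|x_i\|^2$ added to $f$, where the rational numbers $\lambda_i$ are part of the input. Objectives of this form arise when the sample variance is maximized over uncertain data.

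\begin{theorem}\label{thm:shift}
Let $D$ be any domain. If $D$ has a connected intersection with every closed ball, every closed halfspace and the complement of every open ball, then $\QP^+(D,r)$ is polynomial for every $r$. Otherwise $\QP^+(D,1)$ is NP-hard, even with $\lambda_1=\dots=\lambda_n$.
\end{theorem}

Here and below the empty set counts as connected.

\paragraph{Related work.}
Allemand et al.\ \cite{AFLS} and Ferrez et al.\ \cite{FFL} solved the binary positive semidefinite (psd) case of fixed rank by listing the vertices of a zonotope. The method of \cite{HCR} inspects all its faces. The psd result extends to finite phase alphabets \cite{KK,Stevens} and to other families with few projected vertices or supports; see \cite{SM} for a recent account. These methods rest on a finite combinatorial structure, which a product of circles lacks.

Continuous unit-modulus problems are NP-hard when the rank is unrestricted \cite{ZH}. For fixed rank, discretizing the phases costs time polynomial in $1/\eps$. We know of no earlier published algorithm for the circle and an arbitrary fixed rank that is polynomial in $\log(1/\eps)$, even for psd $Q$. Tang et al.\ \cite{TKLL} study quadratic programming over a single Stiefel, Grassmann or flag manifold whose dimension grows. In our setting the manifold is fixed and the number of factors grows.

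The geometric conditions are classical. The absence of rival pairs is the \emph{two-piece property} from the theory of tight submanifolds \cite{Ban71,CR}, and the condition in Theorem~\ref{thm:shift} is Banchoff's \emph{spherical two-piece property} \cite{Ban70}. What we show is that they mark the boundary of polynomial solvability. Other borrowed ideas are credited where they are used.

\section{The method}\label{sec:method}

A compact set $D\subseteq\R^k$ has the \emph{two-piece property} (TPP) if $\{x\in D\mid u\T x\ge t\}$ is connected for all $u\in\R^k$ and $t\in\R$. In geometric statements, semialgebraic sets may have real coefficients. Recall that a connected semialgebraic set is path-connected \cite[Chapter~2]{BCR}. The next two observations are standard, and we include their proofs for completeness.

\begin{observation}\label{obs:rival}
A compact set $D$ has the TPP if and only if it has no rival pair. If it lacks the TPP, then for all $u$ in a set of positive measure, $u\T x$ has a unique global maximizer on $D$ and at least one further strict local maximizer.
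\end{observation}

\begin{proof}
Let $a,a'$ be rivals for $u$, with $u\T a\le u\T a'$. The set $\{x\in D\mid u\T x\ge u\T a\}$ contains $a'$ and has $a$ as an isolated point, so it is disconnected.

Conversely, let $\{x\in D\mid u_0\T x\ge t\}$ be the union of disjoint nonempty compact sets $C_1,C_2$. Choose open sets $O_j\supseteq C_j$ with disjoint closures. We have $u_0\T x<t$ on the compact set $D\cap\partial O_j$. Hence, for $u$ near $u_0$, all maximizers of $u\T x$ on $D\cap\overline{O_j}$ lie in $O_j$. The support function of a compact set is differentiable almost everywhere, and the maximizer is unique at each point of differentiability. So for almost all $u$ near $u_0$ the maximizers on $D\cap\overline{O_1}$, on $D\cap\overline{O_2}$ and on $D$ are unique. The first two are distinct strict local maximizers on $D$, and at least one of them differs from the third.
\end{proof}

\begin{observation}\label{obs:top}
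If $D$ has the TPP, then so do its affine images and the set of maximizers of any linear function on $D$.
\end{observation}

\begin{proof}
The first claim holds because an affine map pulls a linear inequality back to a linear inequality. For the second, let $\mu=\max_{x\in D}u\T x$. Then
\[
\{x\in D\mid u\T x=\mu,\ v\T x\ge t\}=\bigcap_{m\ge1}\{x\in D\mid v\T x+m(u\T x-\mu)\ge t\},
\]
and a decreasing intersection of compact connected sets is connected.
\end{proof}

As in \cite{HCR}, we factorize $Q=U\T V$ with $U,V\in\Q^{r\times nk}$. Put $d:=2r+1$ and let $G=(G_1,\dots,G_n)$, with $G_i\in\Q^{d\times k}$, consist of the rows of $U$, $V$ and $q\T$. Then $f(x)$ depends only on $Gx$, which ranges over the Minkowski sum
\[
G_1D+\dots+G_nD\subseteq\R^d .
\]
For a box this is a zonotope. In general it is nonconvex, and its boundary can have exponential algebraic degree. Sections~\ref{sec:multiplier}--\ref{sec:pattern} deal with these two difficulties in four steps:
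\begin{enumerate}
\item finding a common multiplier for almost all blocks of a boundary point,
\item reducing the search to polynomially many families of bounded dimension,
\item approximating roots of polynomials by rational functions, and
\item replacing each family by a piecewise rational one.
\end{enumerate}
Section~\ref{sec:algorithm} assembles the algorithm and proves Theorem~\ref{thm:main}(a).

\subsection{Finding a common multiplier}\label{sec:multiplier}

At a boundary point of a sum of convex sets, all summands maximize one linear function. Under the TPP this survives up to $d-1$ exceptions. The statement resembles the Shapley--Folkman lemma \cite{Starr} and the index condition of geometric control theory \cite[Chapter~20]{AS}. The proof uses several fine partitions whose walls are in general position, a device due to Kolmogorov and Ostrand \cite{Ost}.

\begin{lemma}\label{lem:multiplier}
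Let $d\ge1$ and let $A_1,\dots,A_n\subseteq\R^d$ be compact semialgebraic sets with the TPP, each containing $0$. If $0$ is not an interior point of $A_1+\dots+A_n$, then there is a unit vector $u$ such that $\max_{a\in A_i}u\T a=0$ for all but at most $d-1$ indices $i$.
\end{lemma}

\begin{proof}
Put $h_i(u):=\max_{a\in A_i}u\T a\ge0$ and suppose that no such $u$ exists. Then the $d$th largest of the numbers $h_i(u)$ is a positive continuous function on the unit sphere. So there is $\eta>0$ such that, for every unit $u$, at least $d$ indices satisfy $h_i(u)>\eta$. Let $\varrho>0$ bound the norms of all points of all $A_i$, and put $\gamma:=\eta/(4(n+1)\varrho)$.

Choose finite sets $N_1,\dots,N_n$ of unit vectors such that every unit vector is within distance $\gamma$ of each $N_i$, and such that any $d$ vectors taken from $d$ different sets are linearly independent. Generic perturbations of a $\gamma/2$-net have these properties. Define
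\[
\sigma_i(v):=\min_{\nu\in N_i}|\nu\T v| .
\]
For a unit $u$, at most $d-1$ of the numbers $\sigma_i(u)$ vanish. Therefore the continuous function $\max_i\min\{\sigma_i(u),h_i(u)-\eta\}$ is positive on the unit sphere. Let $\tau>0$ be its minimum there.

The set $\{v\mid\sigma_i(v)>0\}$ consists of the finitely many open regions of a central hyperplane arrangement. Unit vectors $u,u'$ in the same region satisfy $\|u-u'\|\le2\gamma$. Indeed, for $u\ne u'$ the vector $w=(u-u')/\|u-u'\|$ has $w\T u=-w\T u'=\|u-u'\|/2$. If this number exceeded $\gamma$, a vector of $N_i$ within $\gamma$ of $w$ would separate $u$ from $u'$.

In each region $C$ of the $i$th arrangement pick a unit vector $u_C$. By the TPP there is a path $p_{i,C}\colon[0,1]\to A_i$ from $0$ to a maximizer of $u_C\T a$, along which $u_C\T a\ge0$. For every unit $u\in C$ we get
\begin{equation}\label{eq:paths}
u\T p_{i,C}(t)\ge-2\gamma\varrho\quad(0\le t\le1),\qquad u\T p_{i,C}(1)\ge h_i(u)-4\gamma\varrho .
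\end{equation}
Put $\psi_i(v):=p_{i,C}(\min\{1,\sigma_i(v)/\tau\})$ for $v\in C$, and $\psi_i(v):=0$ if $\sigma_i(v)=0$. This map is continuous because all the paths start at $0$. Thus $\Psi:=\sum_i\psi_i$ maps the closed unit ball continuously into $A_1+\dots+A_n$.

For each unit $u$, some $i$ has $\sigma_i(u)\ge\tau$ and $h_i(u)\ge\eta$. By \eqref{eq:paths},
\[
u\T\Psi(u)\ge\eta-4\gamma\varrho-2(n-1)\gamma\varrho=\eta/2 .
\]
Let $\|y\|<\eta/2$. If $\Psi$ omitted $y$, Brouwer's theorem would give a fixed point $u$ of $v\mapsto(y-\Psi(v))/\|y-\Psi(v)\|$. It would be a unit vector with $u\T\Psi(u)<u\T y<\eta/2$, which is impossible. So $A_1+\dots+A_n$ contains a ball around $0$, contrary to the assumption.
\end{proof}

\subsection{Reducing the dimension}\label{sec:reducing}

For a nonempty compact $D\subseteq\R^k$, let $\lex(D;c_1,\dots,c_s)$ be the point $x\in D$ for which the vector $(c_1\T x,\dots,c_s\T x,x\T)$ is lexicographically largest. It exists and is unique. We allow $s=0$.

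\begin{lemma}\label{lem:normal}
Let $D_1,\dots,D_n\subseteq\R^k$ be nonempty compact semialgebraic sets with the TPP, let $G_i\in\R^{d\times k}$, and let $y\in\sum_iG_iD_i$. Then there are points $x_i\in D_i$ with $\sum_iG_ix_i=y$, vectors $u_1,\dots,u_d\in\R^d$, integers $0\le s_1\le\dots\le s_n\le d$ and a set $E$ of at most $d(d+1)/2$ indices such that
\begin{equation}\label{eq:normal}
x_i=\lex(D_i;G_i\T u_1,\dots,G_i\T u_{s_i})\qquad\text{for all }i\notin E .
\end{equation}
\end{lemma}

\begin{proof}
Assume that each $G_iD_i$ lies in a translate of one subspace $W\subseteq\R^d$ of dimension $e$. We show by induction on $e$ that $e$ vectors $u_j$, integers $s_i\le e$ and $e(e+1)/2$ exceptions suffice. The lemma is the case $W=\R^d$.

Put $a_i:=\lex(D_i)$. If $e=0$, take $x_i=a_i$ for all $i$. Let $e\ge1$ and define
\[
S_j:=\sum_{i>j}G_iD_i,\qquad y_j:=y-\sum_{i\le j}G_ia_i\qquad(0\le j\le n),
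\]
where $S_n=\{0\}$. We have $y_0\in S_0$. If $y_n\in S_n$, take again $x_i=a_i$ for all $i$. Otherwise there is $j\ge1$ with $y_{j-1}\in S_{j-1}$ and $y_j\notin S_j$. Set $x_i:=a_i$ and $s_i:=0$ for $i<j$.

Some $a\in D_j$ satisfies $y_{j-1}-G_ja\in S_j$. Join $a$ to $a_j$ by a path $p$ in $D_j$. The path $y_{j-1}-G_jp(t)$ stays in a translate of $W$, starts in the compact set $S_j$ and ends outside it. Let $t^*$ be the last time at which it is in $S_j$, and set $x_j:=p(t^*)$. Write
\[
y_{j-1}-G_jx_j=\sum_{i>j}G_ix_i',\qquad x_i'\in D_i .
\]
By the choice of $t^*$, the origin is not an interior point, relative to $W$, of the sum of the sets $G_i(D_i-x_i')\subseteq W$, $i>j$. These sets have the TPP by Observation~\ref{obs:top}. Lemma~\ref{lem:multiplier}, applied in $W$, gives a unit vector $u_1\in W$ such that $x_i'$ maximizes $u_1\T G_ix$ on $D_i$ for all $i>j$ outside a set $E_1$ of at most $e-1$ indices. (If $j=n$, any unit vector will do.) Set $x_i:=x_i'$ for $i\in E_1$.

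For the remaining indices $i>j$, let $D_i'$ be the set of maximizers of $u_1\T G_ix$ on $D_i$. It has the TPP and contains $x_i'$, and $G_iD_i'$ lies in a translate of $W\cap u_1^\perp$. Apply the induction hypothesis to these sets and to the sum of the corresponding points $G_ix_i'$. We obtain points $x_i$, vectors $u_2,\dots,u_e$, integers $s_i'$ and a set $E'$. Since
\[
\lex(D_i';G_i\T u_2,\dots,G_i\T u_s)=\lex(D_i;G_i\T u_1,\dots,G_i\T u_s),
\]
condition \eqref{eq:normal} holds with $s_i:=s_i'+1$ and $E:=\{j\}\cup E_1\cup E'$. The values $s_i$ for $i\in\{j\}\cup E_1$ are irrelevant, and we choose them so that the sequence is nondecreasing. Finally, $|E|\le e+e(e-1)/2=e(e+1)/2$.
\end{proof}

Return to $D_1=\dots=D_n=D$. We call a pair $\pi=(E,s)$ as in the lemma a \emph{pattern}. There are at most $(n+1)^{d(d+3)/2}$ patterns, and they take over the role of the faces of the zonotope. With $\pi$ we associate the parameter set
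\[
\Theta_\pi:=(\R^d)^d\times D^E
\]
and the map $\xi_\pi\colon\Theta_\pi\to D^n$ that completes $\theta=(u_1,\dots,u_d,(x_i)_{i\in E})$ to a feasible point by \eqref{eq:normal}. The number of parameters does not depend on $n$. If $D$ has the TPP, Lemma~\ref{lem:normal} gives
\begin{equation}\label{eq:reduced}
f^*=\max_\pi\ \max_{\theta\in\Theta_\pi}f(\xi_\pi(\theta)).
\end{equation}

\subsection{Approximating roots}\label{sec:roots}

Each coordinate of $\xi_\pi$ is an algebraic function of bounded degree. However, $f(\xi_\pi(\theta))$ involves $nk$ of them, and its degree can be exponential. Rational functions do not have this defect, since their degrees only add up under addition. We therefore approximate. Following the treatment of sums of square roots by Tiwari \cite{Tiw}, we use logarithmically many Newton steps. The starting points must be chosen so that the result is uniform near multiple roots.

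A \emph{fraction} is a pair of polynomials $Y/Z$, kept without cancellation. It is \emph{defined} wherever $Z\ne0$. All polynomials are encoded densely.

\begin{lemma}\label{lem:roots}
Fix $\delta\ge1$. Given an integer $b\ge1$, one can compute in time polynomial in $b$ a list $\mathcal L(\delta,b)$ of fractions in variables $a_0,\dots,a_\delta$, with Gaussian integer coefficients, that has the following property. If $a_\delta\ne0$ and $t$ is a complex root of $P(z)=\sum_ja_jz^j$ with $|t|\le2^b$, then some $R\in\mathcal L(\delta,b)$ is defined at $a$ and satisfies $|R(a)-t|\le2^{-b}$.
\end{lemma}

\begin{proof}
For $\delta=1$ take $-a_0/a_1$. Let $\delta\ge2$ and $b':=b+1+\lceil\log_2(16\delta)\rceil$. Let $\mathcal L'$ consist of $0/1$ and of the members of $\mathcal L(\delta-1,b')$ with the coefficients of $P'$ substituted. Consider the starting values
\begin{equation}\label{eq:start}
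R+\frac{2^eg}{32\delta},\qquad R\in\mathcal L',\quad e\in\{-b,\dots,b\},\quad g\in\mathbb Z[\mathrm i],\ |g|\le32\delta+1 .
\end{equation}
Apply $\lceil\log_2(2b)\rceil$ Newton steps $z\mapsto z-P(z)/P'(z)$ to each of them. The results, together with $\mathcal L'$, form $\mathcal L(\delta,b)$.

\emph{Size.} The list has $O(b^{\delta-1})$ members. A Newton step replaces $Y/Z$ by
\[
\frac{Y\cdot Z^{\delta-1}P'(Y/Z)-Z^\delta P(Y/Z)}{Z\cdot Z^{\delta-1}P'(Y/Z)},
\]
which is defined at $a$ whenever $Y/Z$ is defined and $P'(Y/Z)\ne0$. One step multiplies the degree, and the bit-size of the sum of the absolute values of the coefficients, by at most a constant. After $O(\log b)$ steps both are polynomial in $b$. As the number of variables is fixed, the construction takes polynomial time.

\emph{Accuracy.} Let $w$ be a point nearest to $t$ among $0$ and the roots of $P'$, and put $\Delta:=|t-w|\le2^b$. Since $|w|\le2^{b'}$, some $R\in\mathcal L'$ has $|R(a)-w|\le2^{-b-1}/(16\delta)$. If $\Delta\le2^{-b-1}$, this $R$ is good enough. Otherwise choose $e$ with $2^{e-1}<\Delta\le2^e$, and let $g$ be a Gaussian integer nearest to $32\delta(t-w)/2^e$. The corresponding starting value \eqref{eq:start} is within $\Delta/(16\delta)+\Delta/(16\delta)=\Delta/(8\delta)$ of $t$.

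Now let $z$ be any point with $s:=|z-t|\le\Delta/(8\delta)$. Every root $w_j$ of $P'$ has $|z-w_j|\ge\Delta/2$. So $P'(z)\ne0$, and for $\zeta$ on the segment from $t$ to $z$,
\[
\left|\frac{P'(\zeta)}{P'(z)}-1\right|=\Biggl|\prod_j\Bigl(1+\frac{\zeta-z}{z-w_j}\Bigr)-1\Biggr|\le\exp(2\delta s/\Delta)-1\le\frac{4\delta s}{\Delta}.
\]
Since $P(z)$ is the integral of $P'$ along that segment, the next iterate is within $4\delta s^2/\Delta$ of $t$. Thus $4\delta s/\Delta$ is initially at most $1/2$, and each step replaces it by at most its square. The final error is at most $\Delta\,2^{-2b}\le2^{-b}$.
\end{proof}

\subsection{Handling one pattern}\label{sec:pattern}

We use two consequences of cylindrical algebraic decomposition \cite{Col}, \cite[Chapter~11]{BPR}. When the total number of variables is fixed and the coefficients are rational, the following tasks take time polynomial in the length of the input:
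\begin{enumerate}
\item[(A)] converting a prenex first-order formula over $\R$ to an equivalent quantifier-free formula;
\item[(B)] listing the sign vectors attained by a finite set of polynomials, with an algebraic sample point for each.
\end{enumerate}
An algebraic number is represented by a polynomial and an isolating interval. In particular, in fixed dimension we can test a semialgebraic set for emptiness and find a point in it.

\begin{lemma}\label{lem:pieces}
Fix a domain $D$ and an integer $d$. Given $G$, a pattern $\pi$ and $b\ge1$ with $D\subseteq[-2^b,2^b]^k$, one can compute, in time polynomial in $b$ and the bit-size of $G$, a partition of $\Theta_\pi$ into semialgebraic pieces and, for each piece $\Theta'$, a vector $R$ of $nk$ fractions with rational coefficients such that $R$ is defined on $\Theta'$ and
\[
\|R(\theta)-\xi_\pi(\theta)\|_\infty\le2^{-b}\qquad\text{for all }\theta\in\Theta' .
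\]
\end{lemma}

\begin{proof}
For $s\le d$, each coordinate of the map $(c_1,\dots,c_s)\mapsto\lex(D;c_1,\dots,c_s)$ has a fixed semialgebraic graph defined over $\Q$. Substitute $c_j=G_i\T u_j$. This gives, for each coordinate $\xi$ of $\xi_\pi$, a quantifier-free formula $\Gamma_\xi(\theta,t)$ for its graph, whose polynomials have degree at most a constant $\delta$. For the blocks in $E$ such a formula is immediate.

Let $\theta\in\Theta_\pi$. Some polynomial $P$ of $\Gamma_\xi$ has the property that $P(\theta,\cdot)$ is not identically zero and vanishes at $\xi(\theta)$. Otherwise all signs would be constant for $t$ near $\xi(\theta)$, and $\Gamma_\xi(\theta,\cdot)$ would hold on an interval.

For each polynomial $P=\sum_ja_j(\theta)t^j$ of $\Gamma_\xi$ and each $e\in\{1,\dots,\delta\}$, substitute $a_0(\theta),\dots,a_e(\theta)$ into the members $Y/Z$ of $\mathcal L(e,b)$, and pass to the real parts $\operatorname{Re}(Y\overline Z)/(Z\overline Z)$. Call the results \emph{candidates} for $\xi$. Take $P$ as in the previous paragraph and let $e$ be the degree of $P(\theta,\cdot)$. Lemma~\ref{lem:roots} then shows that some candidate is defined at $\theta$ and is within $2^{-b}$ of $\xi(\theta)$.

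For each $\xi$ and each of its candidates $Y/Z$, use (A) to eliminate $t$ from
\[
\exists t\colon\quad\Gamma_\xi(\theta,t),\quad Z(\theta)\ne0,\quad(Y(\theta)-tZ(\theta))^2\le4^{-b}Z(\theta)^2 .
\]
Apply (B) to all polynomials obtained, together with those describing $\Theta_\pi$. The sign vectors attained in $\Theta_\pi$ define the pieces. On a piece, each of the displayed conditions has a constant truth value, and for each $\xi$ at least one is true. We put a corresponding candidate into $R$. There are polynomially many candidates, and every call of (A) or (B) has a bounded number of variables.
\end{proof}

\subsection{The algorithm}\label{sec:algorithm}

Fix an integer $\varrho$ with $D\subseteq[-\varrho,\varrho]^k$. From the entries of $Q$ and $q$ compute an integer $L\ge1$ that bounds both $|f|$ and $\|\nabla f\|_1$ on $[-\varrho-1,\varrho+1]^{nk}$. Let $b\ge1$ be the least integer with
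\[
2^b\ge\varrho\qquad\text{and}\qquad\kappa:=2^{-b}L\le\eps/5 .
\]
Then $b$ is polynomial in the bit-size of the input. Algorithm~\ref{alg} collects the preceding steps.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE rational $Q,q,\eps$ with $\rank(Q)\le r$
\STATE compute $G$, $L$, $b$ and $\kappa$
\FOR{each pattern $\pi$ and each piece $(\Theta',R)$ given by Lemma~\ref{lem:pieces}}
\STATE find $\theta\in\Theta'$ with $f(R(\theta))\ge\sup_{\Theta'}f\circ R-\kappa$\label{st:theta}
\STATE find a rational vector $y$ with $\|y-R(\theta)\|_\infty\le2^{-b}$\label{st:round}
\ENDFOR
\STATE let $y^*$ have the largest value of $f$ among the vectors $y$ found
\STATE for each $i$, find $x_i\in D$ with $\|x_i-y_i^*\|_\infty\le2^{1-b}$\label{st:feasible}
\RETURN $f(y^*)$, $x$
\end{algorithmic}
\caption{Fixed-rank maximization over $D^n$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:time}
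For fixed $D$ and $r$, Algorithm~\ref{alg} runs in polynomial time.
\end{theorem}

\begin{proof}
There are polynomially many patterns and pieces. On a piece, $f\circ R$ is a fraction whose denominator is the product of the squares of the $nk$ denominators of $R$. Its degree and the bit-size of its coefficients are polynomial, and it has a bounded number of variables. So (B) decides in polynomial time whether $f(R(\theta))\ge\beta$ for some $\theta\in\Theta'$, and it finds such a point if one exists. Bisection on $\beta\in[-L,L]$ implements step~\ref{st:theta}. In step~\ref{st:round} each coordinate is found by bisection in the same way, using the polynomials and intervals that define $\theta$.

Every vector $y$ is within $2^{1-b}$ of the feasible point $\xi_\pi(\theta)$ in the maximum norm. Hence the points required in step~\ref{st:feasible} exist, and each is found by (B) in dimension $k$.
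\end{proof}

\begin{theorem}\label{thm:correct}
If $D$ has the TPP, the output satisfies $|f(y^*)-f^*|\le\eps$ and $f(x)\ge f^*-\eps$.
\end{theorem}

\begin{proof}
All points at which $f$ is evaluated lie in $[-\varrho-1,\varrho+1]^{nk}$, where $f$ is $L$-Lipschitz in the maximum norm. By \eqref{eq:reduced}, some piece has $\sup_{\Theta'}f\circ R\ge f^*-\kappa$. Steps~\ref{st:theta} and~\ref{st:round} lose at most $\kappa$ each, so $f(y^*)\ge f^*-3\kappa$. Moreover $|f(x)-f(y^*)|\le2\kappa$, and $f(x)\le f^*$ because $x$ is feasible. Both claims follow from $5\kappa\le\eps$.
\end{proof}

With Observation~\ref{obs:rival}, this proves Theorem~\ref{thm:main}(a). In the psd case the domain does not matter at all.

\begin{corollary}\label{cor:psd}
For every domain $D$ and every $r$, the restriction of $\QP(D,r)$ to convex $f$ is polynomial.
\end{corollary}

\begin{proof}
The set $\conv D$ is a domain with the TPP, and it gives the same optimal value. Run Algorithm~\ref{alg} on it and put $g:=\nabla f(y^*)$. Using (A) and (B) block by block, find $x'\in D^n$ maximizing $g\T x'$. By convexity,
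\[
f(x')\ge f(y^*)+g\T(x'-y^*)\ge f(y^*)+g\T(x-y^*)\ge f^*-5\kappa .\qedhere
\]
\end{proof}

\section{Hardness in the presence of rivals}\label{sec:hard}

The usual way to simulate a binary variable is to reward a linear function that has two global maximizers. Such a function need not exist. On two concentric circles, every nonzero linear function has a single global maximizer, and the inner circle is invisible to it. We show that a \emph{fixed} number of linear equations can nevertheless hold arbitrarily many blocks at \emph{local} maximizers.

Call a domain $D$ \emph{bridged} if there is one number $t\in(0,1)$ such that $(1-t)a+ta'\in D$ for all rival pairs $(a,a')$. A domain without rival pairs is trivially bridged. We first prove hardness for every domain that is not bridged, and then turn to manifolds and to sets in convex position.

Two facts from \cite{BCR} are needed. The first is the {\L}ojasiewicz inequality: if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $h$ does, then $|g|^\alpha\le c|h|$ for some positive integers $\alpha,c$. The second is that a nonempty semialgebraic set defined over $\Q$ contains a point with algebraic coordinates.

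Our reductions start from \textsc{Subset Sum}: given positive integers $w_1,\dots,w_n,\omega$, decide whether $\sum_jw_j\sigma_j=\omega$ for some $\sigma\in\{0,1\}^n$. We write $w:=\sum_jw_j$.

\subsection{Building a switch}

\begin{lemma}\label{lem:switch}
Let $D$ be a domain that is not bridged. Then there are an integer $N$, distinct points $z^0,z^1\in D^N$ and an affine function $h$, all with algebraic coefficients, such that
\begin{enumerate}
\item[(i)] the line through $z^0$ and $z^1$ contains no other point of $D^N$;
\item[(ii)] $h(z^0)=h(z^1)=0$, and both points are strict local minimizers of $h$ on $D^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a rival pair let $T(a,a'):=\{t\in\R\mid(1-t)a+ta'\in D\}$, which is a closed set. Since $D$ has a rival pair, Observation~\ref{obs:rival} gives one in which $a'$ is the unique global maximizer of the linear function concerned. This function increases strictly from $a$ to $a'$. Hence $T(a,a')$ contains no $t>1$ and misses some interval $(0,\eta)$. It follows that
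\[
T(a,a')\cap T(a',a)\subseteq\{0,1\}\cup[\eta,1-\eta].
\]
As $D$ is not bridged, each $t\in[\eta,1-\eta]$ lies outside the set $T$ of some rival pair. By compactness, finitely many pairs exclude them all.

We thus have rival pairs $(a_l,a_l')$, $l=1,\dots,N$, for linear functions $u_l\T x$, such that $\bigcap_lT(a_l,a_l')=\{0,1\}$. We may assume that every pair is listed together with its reverse, with the same $u_l$. Put
\[
z^0:=(a_1,\dots,a_N),\quad z^1:=(a_1',\dots,a_N'),\quad h(x_1,\dots,x_N):=\sum_lu_l\T(a_l-x_l).
\]
Then (i) holds. In $h(z^1)$ the terms of a pair and its reverse cancel, and (ii) follows. The triples $(z^0,z^1,h)$ with the stated properties form a semialgebraic set defined over $\Q$, so one of them is algebraic.
\end{proof}

\subsection{Chaining the switches}

The function $h$ is nonnegative near $z^0$ and $z^1$, but it may be negative elsewhere. One misplaced switch could therefore pay for the errors of the others. We give the switches geometrically decreasing weights and fix them one at a time. When the $J$th switch is examined, its own contribution is cancelled by the polynomial $(j-J)^2$, as in the usual proof that the moment curve is neighbourly.

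\begin{theorem}\label{thm:hard}
If a domain $D$ is not bridged, then $\QP(D,r)$ is NP-hard for some $r$, even for concave $f$.
\end{theorem}

\begin{proof}
Take $N,z^0,z^1,h$ from Lemma~\ref{lem:switch} and put $X:=D^N\subseteq\R^m$, where $m=Nk$. Choose an affine map $B\colon\R^m\to\R^{m-1}$ that vanishes exactly on the line through $z^0,z^1$, and an affine function $v$ with $v(z^0)=0$ and $v(z^1)=1$. Both can have algebraic coefficients. Let
\[
e(z):=\max\bigl\{\|B(z)\|,\ \dist(v(z),\{0,1\})\bigr\}.
\]
By (i) and compactness, the set $\{z\in X\mid\|B(z)\|\le\beta\}$ shrinks to $\{z^0,z^1\}$ as $\beta\to0$. For small $\beta>0$, (ii) shows that $h$ is positive on this set except at $z^0,z^1$, where $e$ vanishes. The {\L}ojasiewicz inequality now gives positive integers $\alpha,c$ such that, for all $z\in X$,
\begin{equation}\label{eq:loj}
\|B(z)\|\le1/c\quad\Longrightarrow\quad e(z)^\alpha\le c\,h(z).
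\end{equation}
Increasing $c$, we also have $|h|\le c$ and $\|B\|\le c$ on $X$. All these objects depend only on $D$.

Given an instance of \textsc{Subset Sum}, put
\[
K:=10c^2n^3,\qquad\tau:=\frac1{2cnKw},\qquad\eps_0:=\tau^{\alpha(n+2)},
\]
and consider the following $m+3$ linear equations in $z_1,\dots,z_n\in X$:
\begin{align}
\sum_j\tau^jB(z_j)&=0,\label{eq:B}\\
\sum_j\tau^{\alpha j}j^s\,h(z_j)&=0\qquad(s=0,1,2),\label{eq:h}\\
\sum_jw_jv(z_j)&=\omega.\label{eq:v}
\end{align}
If $\sigma$ solves the instance, then $z_j=z^{\sigma_j}$ satisfies them all.

Conversely, suppose that some point of $X^n$ has a residual vector of Euclidean norm at most $\eps_0$. We show by induction that $\|B(z_j)\|\le1/c$ for all $j$. Let $1\le J\le n+1$ and assume this for $j<J$. Combining the three equations \eqref{eq:h} with coefficients $J^2,-2J,1$ gives
\[
\Bigl|\sum_j\tau^{\alpha j}(j-J)^2h(z_j)\Bigr|\le(J+1)^2\eps_0\le9n^2\tau^{\alpha(J+1)} .
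\]
The terms with $j<J$ are nonnegative by \eqref{eq:loj}. The term with $j=J$ is zero. The terms with $j>J$ have total absolute value at most $cn^3\tau^{\alpha(J+1)}$. Therefore $h(z_j)\le10cn^3\tau^{\alpha(J+1-j)}$ for $j<J$, and \eqref{eq:loj} yields
\begin{equation}\label{eq:small}
e(z_j)\le K\tau^{J+1-j}\qquad(j<J).
\end{equation}
If $J\le n$, every term of \eqref{eq:B} other than the $J$th has norm at most $K\tau^{J+1}$. For $j<J$ this follows from \eqref{eq:small}, and for $j>J$ from $\|B\|\le c\le K$. The residual of \eqref{eq:B} obeys the same bound. Hence $\|B(z_J)\|\le nK\tau\le1/c$, which completes the induction.

Now use \eqref{eq:small} with $J=n+1$. Each $v(z_j)$ is within $K\tau$ of some $\sigma_j\in\{0,1\}$. By \eqref{eq:v},
\[
\Bigl|\sum_jw_j\sigma_j-\omega\Bigr|\le\eps_0+K\tau w<1,
\]
so $\sigma$ solves the instance.

The least residual norm over $X^n=D^{Nn}$ is thus $0$ for a solvable instance and exceeds $\eps_0$ otherwise. The bit-size of $\eps_0$ is polynomial, and the coefficients of $B,h,v$ are fixed algebraic numbers. So in polynomial time we can round \eqref{eq:B}--\eqref{eq:v} to a rational system $Ax=p$ whose residual differs from the original one by at most $\eps_0/4$ on $X^n$. The maximum of $-\|Ax-p\|^2$ is then at least $-\eps_0^2/16$ in the first case and at most $-9\eps_0^2/16$ in the second. Up to a known constant, this is an instance of $\QP(D,m+3)$, and accuracy $\eps_0^2/8$ distinguishes the two cases.
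\end{proof}

\subsection{Treating manifolds}

Theorem~\ref{thm:main}(b) follows from Theorem~\ref{thm:hard} and the next lemma.

\begin{lemma}\label{lem:manifold}
A closed manifold with a rival pair is not bridged.
\end{lemma}

\begin{proof}
Let $D$ have dimension $p$, and suppose that it is bridged with parameter $t$. For almost every $u$, all critical points of $u\T x$ on $D$ are nondegenerate. This is Sard's theorem for the $C^1$ map $(x,u)\mapsto u$ on the $k$-dimensional normal bundle of $D$. By Observation~\ref{obs:rival} we can choose such a $u$ with at least two local maximizers. There are finitely many of them, so we can take two, $a$ and $a'$, at the smallest distance. We show that $(1-t)a+ta'$ is another local maximizer, which contradicts this choice. If $p=0$ there is nothing more to prove.

Let $\phi$ be a local parametrization of $D$ with $\phi(0)=a$. Let $J$ be its Jacobian at $0$ and $H$ the Hessian of $u\T\phi$ at $0$, which is negative definite. By the implicit function theorem, for $v$ near $u$ the function $v\T x$ has a nondegenerate local maximizer $a(v)$, where $a(\cdot)$ is $C^1$ and $a(u)=a$. Differentiating the stationarity condition shows that the derivative of $a(\cdot)$ at $u$ is
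\[
-JH^{-1}J\T,
\]
a psd matrix of rank $p$. Define $a'(v)$ in the same way.

For $v$ near $u$, the points $a(v),a'(v)$ are rivals, so $c(v):=(1-t)a(v)+ta'(v)$ belongs to $D$. The derivative of $c$ at $u$ is a positive combination of two psd matrices of rank $p$, and therefore has rank at least $p$. Thus $c$, as a map into $D$, is a submersion at $u$. It maps every neighbourhood of $u$ onto a neighbourhood of $c(u)$ in $D$. For $v$ near $u$ we have $u\T a(v)\le u\T a$ and $u\T a'(v)\le u\T a'$, hence $u\T c(v)\le u\T c(u)$. So $c(u)$ is a local maximizer of $u\T x$ on $D$.
\end{proof}

\subsection{Achieving rank one}

In convex position, local rivals force global ones. We use a theorem of Asplund \cite{Asp}; see also \cite[Section~2.1]{Sch}. It states that every point in a face of dimension at most $j$ of a compact convex set is a limit of points in exposed faces of dimension at most $j$. The set itself counts as a face exposed by the zero function.

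\begin{lemma}\label{lem:two}
If a domain $D$ in convex position has a rival pair, then some linear function has exactly two global maximizers on $D$.
\end{lemma}

\begin{proof}
Suppose not. Then $C:=\conv D$ has no exposed face of dimension one, since such a face contains exactly two points of $D$. By Asplund's theorem, every point in a face of $C$ of dimension at most one is a limit of exposed points, and so lies in $D$. For a hyperplane $H$, every extreme point of $C\cap H$ lies in such a face. Hence $C\cap H=\conv(D\cap H)$.

By Observation~\ref{obs:rival}, some $u\T x$ has a local maximizer $a$ and a global maximizer $a'$ with $u\T a<u\T a'$. By the preceding paragraph and Carath\'eodory's theorem, for $0<t<1$ there is a convex combination
\[
(1-t)a+ta'=\sum_{j=0}^k\mu_j(t)\,y_j(t),\qquad y_j(t)\in D,\quad u\T y_j(t)>u\T a,\quad\mu_0(t)\ge\frac1{k+1}.
\]
Let $t\to0$ along a sequence on which all $\mu_j(t)$ and $y_j(t)$ converge. Since $a$ is an extreme point of $C$, we get $y_0(t)\to a$. This contradicts the local maximality of $a$.
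\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By Lemma~\ref{lem:two}, some affine function $g$ is nonnegative on $D$ and has exactly two zeros $a,a'$ there. Let $v$ be any affine function with $v(a)=0$ and $v(a')=1$. As before, all these data can be taken algebraic. There are positive integers $\alpha,c$ with $\dist(v,\{0,1\})^\alpha\le cg$ on $D$. Given an instance of \textsc{Subset Sum}, put
\begin{equation}\label{eq:rankone}
F(x):=-c(2w)^\alpha\sum_jg(x_j)-\Bigl(\sum_jw_jv(x_j)-\omega\Bigr)^2 .
\end{equation}
For a solvable instance, $\max_{D^n}F=0$. Conversely, let $F(x)>-1/4$. Then each $v(x_j)$ is within $1/(2w)$ of some $\sigma_j\in\{0,1\}$, and $|\sum_jw_jv(x_j)-\omega|<1/2$. So $\sigma$ solves the instance. Rounding the coefficients of $g$ and $v$ to polynomially many bits changes $F$ by at most $1/16$ on $D^n$ and keeps the rank at most one. Accuracy $1/32$ then decides the instance.
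\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
The domain $\widehat D:=\{(x,\|x\|^2)\mid x\in D\}$ is in convex position, as it lies on a paraboloid. The condition of the theorem says precisely that $\widehat D$ has the TPP.

On $\widehat D^n$ the term $\sum_i\lambda_i\|x_i\|^2$ is linear. So $\QP^+(D,r)$ is a special case of $\QP(\widehat D,r)$, and Theorem~\ref{thm:main}(a) gives the first claim.

If the condition fails, apply the preceding proof to $\widehat D$. The two zeros of $g$ project to different points of $D$, so $v$ can be chosen independent of the last coordinate. Written in terms of $x\in D$, the function $g$ is a multiple of $\|x\|^2$ plus an affine function. Thus \eqref{eq:rankone}, after rounding, is an instance of $\QP^+(D,1)$ with equal coefficients $\lambda_i$.
\end{proof}

\section{Examples}\label{sec:examples}

A product of circles has no rival pair, because a linear function has at most one strict local maximizer on each factor. By Observations~\ref{obs:rival} and~\ref{obs:top}, its affine images have none either. Two rivals in $D$ remain rivals in every subset that contains them. So $D$ is polynomial whenever any two of its points lie in an affine image of a product of circles contained in $D$.

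This applies to $SO(m)$ and $U(m)$, where any two elements lie in a common coset of a maximal torus. It applies to the Grassmannian of orthogonal projectors of a given rank, where each nonzero principal angle between two subspaces supplies a circle. The sphere in $\R^m$, $m\ge2$, and the Stiefel manifolds of $l<m$ orthonormal columns are linear images of $SO(m)$, so they are polynomial too. In particular, a Hermitian form of fixed rank and any signature, plus a linear term, can be maximized over unit-modulus complex vectors in polynomial time.

Every disconnected closed manifold is NP-hard. This covers finite sets with at least two points, the groups $O(m)$, and two concentric circles. Connectedness does not suffice. The endpoints of a half-circle are rivals. If $X\in SU(3)$ has eigenvalues $\zeta_1,\zeta_2,\zeta_3$, then
\[
3+2\operatorname{Re}\operatorname{tr}X=|1+\zeta_1+\zeta_1\zeta_2|^2 .
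\]
The right side vanishes only at the two matrices $e^{\pm2\pi\mathrm i/3}I$, which are therefore rivals. Both the half-circle and $SU(3)$ lie on spheres, so they are NP-hard already for rank one.

For a smooth connected closed surface $D\subseteq\R^3$, the TPP is equivalent to the total absolute Gaussian curvature attaining its lower bound $2\pi(4-\chi(D))$, where $\chi$ is the Euler characteristic \cite{CR}. Unless $\mathrm P=\mathrm{NP}$, such a domain is polynomial for all ranks exactly when it attains this bound. The round torus of revolution does.

Finally, an interval violates the condition of Theorem~\ref{thm:shift}, while a disc satisfies it \cite{Ban70}. Maximizing the sample variance over interval data is indeed NP-hard \cite{Fer}. For planar data known to lie in given rational discs, an affine substitution turns maximization of the total sample variance into $\QP^+(D,2)$ with $D$ the unit disc. That problem is therefore polynomial.

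\section{Concluding remarks}

The polynomial class of \cite{HCR} extends from boxes to products of all two-piece domains. Among closed manifolds and sets in convex position it extends no further, unless $\mathrm P=\mathrm{NP}$. By Corollary~\ref{cor:psd}, this boundary appears only once the psd assumption is dropped.

The results concern solvability in principle. The degree of the polynomial bounding the running time grows quickly with $r$ and with the description of $D$, and we have not tried to reduce it. The algorithm also does not compare $f^*$ exactly with a given rational number. For the circle, that task contains the sum-of-square-roots problem.

The classification of $\QP^+$ is complete. For $\QP$, Theorems~\ref{thm:main}(a) and~\ref{thm:hard} leave open exactly the bridged domains that have a rival pair. A simple example is $[0,2]\cup[3,5]$, whose gap is short enough for the midpoint of each rival pair to be feasible. We do not know whether this domain is polynomial for every fixed rank.

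\end{document}
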